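\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Kl}{\mathcal K_{\rm lin}}

\begin{document}
\begin{frontmatter}

\title{The sharp growth threshold for disturbance-to-state stabilization by output feedback of a feedforward ODE cascaded with a reaction-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Cascaded ODE-heat system; Disturbance-to-state stabilization; Superlinear growth; Dynamic gain; Finite-dimensional output feedback.
\end{keyword}

\begin{abstract}
We study a chain of $n$ integrators with an uncertain nonlinear term $f$, driven through a known $1$-d reaction-diffusion equation with in-domain and boundary disturbances. The first ODE state and one boundary value are measured, both with noise. Benabdallah and Dlala obtained disturbance-to-state stabilization when $f$ has a known feedforward bound of linear growth. We allow the known bound on $f_i$ to grow like $o(|X_j|^{(n-i)/(n+1-j)})$, $j\ge i+2$, and arbitrarily fast in the PDE state, provided it is at most linear near the origin. A finite-dimensional output feedback then achieves global exponential disturbance-to-state stabilization, in the $L^2$ norm or in the maximum norm.

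The exponents are sharp: a bound with the critical power, however small its coefficient, admits a nonlinearity for which no output feedback achieves disturbance-to-state stability. For feedforward bounds that are sums of monomials of degree at least one, we give a necessary and sufficient condition for every set of measured ODE states containing the first. For such sets, all feedforward bounds that are at most linear near the origin can be handled exactly when no two consecutive ODE states are unmeasured.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Input-to-state stability (ISS), which goes back to Sontag \cite{Sontag}, describes in a single inequality how a system forgets its initial state and how it responds to disturbances. For a state $x$ and a disturbance of size $D$, it reads
\begin{equation}\label{iss}
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma\Big(\sup_{[0,t]}D\Big),\qquad \beta\in\mathcal{KL},\ \gamma\in\mathcal K .
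\end{equation}
Its theory for partial differential equations (PDEs) is surveyed in \cite{MP}. Finding a feedback that enforces (\ref{iss}) is called disturbance-to-state stabilization (DISS).

Linear ODEs actuated through a heat equation were stabilized by backstepping in \cite{Krstic}. DISS was obtained for linear cascades in \cite{ZWG} and, by state feedback, for linear couplings with time-varying coefficients in \cite{Bi}. Robust stability of a nonlinear ODE-PDE system is analyzed in \cite{DKS}, and output feedback for a nonlinear cascade without disturbances in \cite{Chang}. The closest work is that of Benabdallah and Dlala \cite{BD}. Their main theorem gives DISS of a perturbed integrator chain driven by a reaction-diffusion equation. It uses an infinite-dimensional observer and noise-free measurements, and assumes
\begin{equation}\label{lin}
|f_i(X)|\le\theta\sum_{j=i+2}^n|X_j|
\end{equation}
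with $\theta$ known. They ask whether output feedback can handle broader classes of nonlinearities.

This paper determines how far the growth in (\ref{lin}) can be raised. The threshold is given by the exponents
\begin{equation}\label{pij}
p_{ij}=\frac{n-i}{n+1-j}>1,\qquad i+2\le j\le n .
\end{equation}
In all the results, a bound on $f$ is known and is at most linear near the origin.
\begin{enumerate}
\item With the two sensors of \cite{BD}, exponential DISS holds under a subcritical growth condition. This condition contains (\ref{lin}), growth $o(|X_j|^{p_{ij}})$, and arbitrary growth in the PDE state. The controller is finite-dimensional and tolerates measurement noise (Theorem \ref{main}).
\item If more ODE states are measured, a feedforward bound is restricted only within the gaps between sensors. If every second state is measured, any growth is allowed (Theorem \ref{sensors}).
\item The conditions are necessary and sufficient for sums of feedforward monomials, and for a class of state-dependent growth rates. Necessity holds against all causal output feedbacks, even those that know $f$ (Theorem \ref{sharp}).
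\end{enumerate}
For example, when $n=3$ every $f=(f_1,0,0)$ with $|f_1|\le\theta X_3^2/\log(2+|X_3|)$ is handled by one controller. For $f_1=-\theta X_3^2$, DISS is impossible for every $\theta>0$.

For a directly actuated ODE, power bounds with exponents strictly below (\ref{pij}) were already treated by Andrieu, Praly and Astolfi \cite[Corollary 5.3]{APA}, using homogeneity in the bi-limit. They also allow non-Lipschitz behavior at the origin, which we do not. The new points here are the PDE actuator, the full range $o(|X_j|^{p_{ij}})$, general sensor sets, and necessity. Growth obstructions to output feedback were found for lower triangular systems in \cite{MPD}; ours comes from an unbounded motion that bounded disturbances hide from the sensors.

Several ingredients are borrowed. The scaling by a gain $r$ is the one used in \cite{BD}. Dynamic gains and the associated pairs of Lyapunov inequalities come from \cite{Praly,KK}. Raising and lowering a scale to obtain ISS is in the spirit of \cite{LN}, and the implicitly defined scale in our proof is a variant of the controllability function of \cite{Korobov}. The modal compensator follows \cite{Sakawa,KF,LP}. The nesting of slow loops and the change of variable (\ref{xdef}) are forwarding ideas \cite{Teel,MaP}. The main new step is a comparison showing that a gain driven only by measurements catches up with the scale of the unmeasured state, even while that gain is too small to dominate $f$.

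Section \ref{s2} states the problem and Section \ref{s3} treats well-posedness. Section \ref{s4} contains the design and the stability analysis. Section \ref{s5} deals with additional sensors and necessity, and Section \ref{s6} concludes. Auxiliary proofs are in the Appendix.

\section{Problem statement}\label{s2}

\subsection{Problem formulation}

Let $E$ be either $L^2(0,1)$ or $C[0,1]$, with its usual norm $\|\cdot\|$. Consider
\begin{align}
\dot X(t)&=AX(t)+Bu(0,t)+f(t,X(t),u(\cdot,t))+d_1(t),\label{ode}\\
u_t(x,t)&=u_{xx}(x,t)+cu(x,t)+d_2(x,t),\qquad x\in(0,1),\label{pde}\\
u_x(0,t)&=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t).\label{bc}
\end{align}
The state is $(X,u)\in\R^n\times E$ and the control is $U$. Here $AX=(X_2,\dots,X_n,0)^T$, $B=(0,\dots,0,1)^T$, $d_1(t)\in\R^n$, and $c\in\R$ is known and arbitrary. The measurements are
\begin{equation}\label{out}
y_0=u(1,t)+\nu_0,\qquad y_k=X_k+\nu_k\quad(k\in\mathcal I),
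\end{equation}
where $\nu$ is noise and $1\in\mathcal I\subset\{1,\dots,n\}$. Until Section \ref{s5} we take $\mathcal I=\{1\}$, as in \cite{BD}. We write $\sat_b(s)=\max\{-b,\min\{b,s\}\}$ and $s_+=\max\{s,0\}$. Suprema in time are essential suprema.

\subsection{Assumptions and discussion}

\begin{assum}\label{a1}
The disturbances are measurable, and
$D=|d_1|+\|d_2\|_{L^2(0,1)}+|d_3|+|d_4|+|\nu|$ belongs to $L^\infty_{\rm loc}[0,\infty)$.
\end{assum}

\begin{assum}\label{a2}
The map $f$ is measurable in $t$ and Lipschitz in $(X,u)$ on bounded sets, locally uniformly in $t$. There are known functions $\varphi_i:[0,\infty)^{n+1}\to[0,\infty)$, nondecreasing in each argument, such that
\[
|f_i(t,X,u)|\le\varphi_i(|X_1|,\dots,|X_n|,\|u\|),\qquad1\le i\le n .
\]
\end{assum}
We denote the class of these maps $f$ by $\mathcal F_\varphi$.

\begin{assum}\label{a3}
For every $S>0$,
\[
\varepsilon_\varphi(S,r):=\max_i\sup_{0<s\le S}\frac{\varphi_i(sr^n,sr^{n-1},\dots,sr,s)}{s\,r^{n-i}}\longrightarrow0\quad\text{as }r\to\infty .
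\]
\end{assum}

\begin{rem}\label{examples}
Under (\ref{lin}) one has $\varepsilon_\varphi(S,r)\le n\theta/r$ for $r\ge1$. Thus the setting of \cite{BD}, whose proofs also use local Lipschitz continuity of $f$, is included. More generally, let $\varphi_i=\sum_{j=i+2}^n\vartheta_{ij}(s_j)$, where $\vartheta_{ij}$ is nondecreasing, $O(s)$ at $0$ and $o(s^{p_{ij}})$ at infinity. For each $\delta>0$ we have $\vartheta_{ij}(s)\le C_\delta s+\delta s^{p_{ij}}$. This term contributes at most $C_\delta/r+\delta S^{p_{ij}-1}$ to $\varepsilon_\varphi$, so Assumption \ref{a3} holds. It still holds if $\varphi_i$ is multiplied by any nonnegative nondecreasing function of $\|u\|$.
\end{rem}

\section{Well-posedness}\label{s3}

Let $\psi_0=1$, $\psi_k=\sqrt2\cos(k\pi x)$ for $k\ge1$, and $\lambda_k=c-k^2\pi^2$. A mild solution of (\ref{pde})--(\ref{bc}) is a continuous $E$-valued function whose coefficients $u_k=\langle u,\psi_k\rangle$ satisfy
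\begin{equation}\label{modes}
\dot u_k=\lambda_ku_k+\psi_k(1)(U+d_4)-\psi_k(0)d_3+\langle d_2,\psi_k\rangle .
\end{equation}
All our controllers have the form
\begin{equation}\label{ctrl}
\dot q=F_c\big(q,(y_k)_{k\in\mathcal I}\big)+G_cy_0,\qquad U=H_cq,
\end{equation}
with $q$ finite-dimensional, $F_c$ locally Lipschitz, and $G_c,H_c$ constant. The state $q$ ranges over a closed forward invariant set $\mathcal Q\ni0$. In our designs the only constraint defining $\mathcal Q$ is that the gain variables are nonnegative.

\begin{thm}\label{wp}
Under Assumptions \ref{a1} and \ref{a2}, for any $\mathcal I$, the system (\ref{ode})--(\ref{out}), (\ref{ctrl}) has a unique maximal mild solution $(X,u,q)\in C([0,T_{\max});\R^n\times E\times\mathcal Q)$ for every initial state. If $T_{\max}<\infty$, then $(X,q)$ is unbounded.
\end{thm}
The proof is in Appendix \ref{appA}.

\section{Global exponential disturbance-to-state stabilization}\label{s4}

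Let $\Kl$ be the set of functions $\alpha\in\mathcal K_\infty$ with $\alpha(s)=O(s)$ as $s\to0$.

\begin{defn}
The class $\mathcal F_\varphi$ is \emph{exponentially DISS} if there are a controller (\ref{ctrl}), $\alpha\in\Kl$ and $\omega>0$ with the following property. For all $f\in\mathcal F_\varphi$, all initial states and all disturbances as in Assumption \ref{a1}, one has $T_{\max}=\infty$ and
\begin{equation}\label{diss}
|X(t)|+\|u(\cdot,t)\|+|q(t)|\le\alpha\big(|X(0)|+\|u(\cdot,0)\|+|q(0)|\big)e^{-\omega t}+\alpha\Big(\sup_{[0,t]}D\Big),\quad t\ge0 .
\end{equation}
\end{defn}

The design has two loops. The inner one makes $u(0,t)$ follow a slowly varying command $v$. The outer one produces $v$ from $y_1$.

\subsection{Observer design for the PDE}

Let $u_*$ solve $u_*''+cu_*=0$, $u_*(0)=1$, $u_*'(0)=0$, and put $w=u-u_*v$. We estimate the first modes of $w$ and define the control by
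\begin{align}
\dot{\hat w}_k&=\lambda_k\hat w_k+\psi_k(1)U_0+\mathsf l_k\Big(y_0-u_*(1)v-\sum_{j=0}^N\psi_j(1)\hat w_j\Big),\quad0\le k\le N,\label{obs}\\
U&=u_*'(1)v+U_0,\qquad U_0=\sum_{j=0}^N\mathsf k_j\hat w_j .\label{U}
\end{align}

\begin{lem}\label{act}
There are $N$, $\mathsf k_j$, $\mathsf l_j$ and $C$, depending only on $c$, such that for every locally Lipschitz $v$ the function $\eta=\|w\|+|\hat w|$ satisfies
\[
\eta(t)\le Ce^{-(t-t_0)}\eta(t_0)+C\sup_{[t_0,t]}(|\dot v|+D),\qquad t_0\le t .
\]
Moreover, $\ell(w)=\frac12\int_0^1(1-x)^2w\,dx$ is locally absolutely continuous in $t$, and
\begin{equation}\label{ell}
\Big|\frac d{dt}\ell(w)+w(0,t)\Big|\le C(\eta+|\dot v|+D)\quad\text{a.e.}
\end{equation}
\end{lem}
The proof is in Appendix \ref{appB}.

\subsection{Dynamic gain controller design}

We describe the outer controller for a chain of any length $m$, because Section \ref{s5} uses it for parts of the ODE. Here $A,B$ have dimension $m$, $e_1=(1,0,\dots,0)^T$, and
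\[
\Omega=\diag(m,\dots,1),\qquad\Delta_r=\diag(r^{-m},\dots,r^{-1}).
\]
Note that $r\Delta_rA=A\Delta_r$ and $r\Delta_rB=B$. For a row $K$ and a column $L$ put
\[
\mathcal A=\begin{pmatrix}A+BK&-Le_1^T\\0&A+Le_1^T\end{pmatrix},\qquad\bar\Omega=\diag(\Omega,\Omega).
\]
We write $|\zeta|_P^2=\zeta^TP\zeta$. The next lemma is of the type used in \cite{Praly,KK}. A direct proof is in Appendix \ref{appC}.

\begin{lem}\label{mat}
There are $K,L$, symmetric matrices $P,Q>0$ and $c_0\in(0,1]$ such that, for all $\zeta$,
\[
\zeta^TP\mathcal A\zeta\le-c_0|\zeta|_P^2,\qquad c_0|\zeta|_P^2\le\zeta^TP\bar\Omega\zeta\le c_0^{-1}|\zeta|_P^2,
\]
and the same inequalities hold with $(Q,A+Le_1^T,\Omega)$ in place of $(P,\mathcal A,\bar\Omega)$.
\end{lem}

Let $\chi(s)=\min\{1,(s-1)_+\}$. The controller has input $y$, state $(z,r)\in\R^m\times[r_0,\infty)$, and output $v$:
\begin{align}
\dot r&=\Lambda\,\chi\Big(\frac{\max\{|z|,|y|/r^m\}}{a(r)}\Big)-\kappa\min\{1,r-r_0\},\label{r}\\
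r\dot z&=(A+BK-\dot r\,\Omega)z+L\big(z_1-\sat_{2a(r)}(y/r^m)\big),\qquad v=Kz .\label{z}
\end{align}
In (\ref{z}), $\dot r$ stands for the right side of (\ref{r}). The constants $\Lambda,\kappa>0$ and $r_0\ge1$ are chosen below, together with a smooth function $a$ on $[r_0,\infty)$ such that
\begin{equation}\label{a}
a(r_0)=1,\qquad0\le ra'(r)\le1,\qquad a(r)\to\infty\ \text{ as }r\to\infty .
\end{equation}
In particular $a(r)/r$ is nonincreasing, so $a(r)/r\le1/r_0$ and $a(2r)\le2a(r)$.

For $m=n$ and $y=y_1$, equations (\ref{obs}), (\ref{U}), (\ref{r}), (\ref{z}) have the form (\ref{ctrl}) with $q=(\hat w,z,r-r_0)$. To define them for $r<r_0$, replace $r$ by $\max\{r,r_0\}$ in the vector field. Then $\dot r\ge0$ for $r\le r_0$, so $r\ge r_0$ is preserved.

\subsection{Target closed-loop system}\label{target}

We shall analyze (\ref{r})--(\ref{z}) connected to
\begin{equation}\label{x}
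\dot x=Ax+Bv+g,\qquad|y-x_1|\le h,\qquad x(t)\in\R^m .
\end{equation}
The nonnegative, locally bounded signals $h,\eta,d$ and the perturbation $g$ are subject to the following conditions.
\begin{itemize}
\item[(H1)] For a.e.\ $t$, all $\rho\ge1$ and all $s>0$ with $s\ge|\Delta_\rho x|+|v|+h$,
\[|\rho\Delta_\rho g|\le\varepsilon(s,\rho)s+h.\]
\item[(H2)] $h\le\alpha_0(\eta+|\dot v|+d)$ a.e.
\item[(H3)] $\eta(t)\le\alpha_0(\eta(t_0))e^{-\omega_0(t-t_0)}+\alpha_0\big(\sup_{[t_0,t]}(|\dot v|+d)\big)$ for all $t_0\le t$.
\end{itemize}
Here $\alpha_0\in\Kl$ and $\omega_0>0$. The function $\varepsilon(s,\rho)\in[0,\infty]$ is nondecreasing in $s$ and tends to $0$ as $\rho\to\infty$ for each $s$.

The cascade has this form with $m=n$, $y=y_1$, $d=D$, $\eta=\|w\|+|\hat w|$ and
\begin{equation}\label{xdef}
x=X+B\ell(w).
\end{equation}
Indeed, $u(0,t)=v+w(0,t)$, so (\ref{x}) holds with
\[
g=f+d_1-AB\ell(w)+B\Big(\frac d{dt}\ell(w)+w(0,t)\Big).
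\]
By (\ref{ell}), a fixed multiple $h$ of $\eta+|\dot v|+D$ bounds each of $|g-f|$, $|y-x_1|$, $|\ell(w)|$ and $\|w\|$. This gives (H2), and Lemma \ref{act} gives (H3). If $s\ge|\Delta_\rho x|+|v|+h$, then $|X_j|\le s\rho^{n+1-j}$ and $\|u\|\le c_*s$, where $c_*=\max\{1,\|u_*\|\}$. Since $\rho\Delta_\rho=\diag(\rho^{i-n})$ has norm one, (H1) holds with $\varepsilon(s,\rho)=\sqrt n\,c_*\varepsilon_\varphi(c_*s,\rho)$.

\subsection{Stability analysis of the closed-loop system}

\begin{thm}\label{main}
Let $\mathcal I=\{1\}$ and let $\varphi$ satisfy Assumption \ref{a3}. Then $\mathcal F_\varphi$ is exponentially DISS, for either choice of $E$. The controller is (\ref{obs}), (\ref{U}), (\ref{r}), (\ref{z}). Its dimension is $n+N+2$, where $N$ depends only on $c$.
\end{thm}

The theorem follows from a statement about the target system.

\begin{prop}\label{core}
Given $m,\varepsilon,\alpha_0,\omega_0$, one can choose $\Lambda,\kappa,r_0,a$, a function $\alpha\in\Kl$ and $\omega>0$ with the following property. Along every trajectory of (\ref{r}), (\ref{z}), (\ref{x}) that satisfies (H1)--(H3) on an interval, $\mathcal N=|x|+|z|+(r-r_0)+\eta$ satisfies
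\begin{equation}\label{N}
\mathcal N(t)\le\alpha(\mathcal N(t_0))e^{-\omega(t-t_0)}+\alpha\Big(\sup_{[t_0,t]}d\Big)
\end{equation}
for all $t_0\le t$ in that interval.
\end{prop}

\begin{pf}
The hypotheses are invariant under time shifts, so we take $t_0=0$. Assertions about later times apply as far as the trajectory is defined. Differential inequalities hold almost everywhere.

Set $\kappa=c_0^2/8$. In the first three steps we fix, in this order, constants $M\ge1$, $M'\ge1$, $\varepsilon_0\le1/M'$ and $\Lambda\ge2$ that depend only on $m$. The symbol $C_m$ denotes constants determined by $m$ and the data of Lemma \ref{mat}. Constants $C,C_1,C_2,C_3$ may also depend on $M,M',\varepsilon_0,\Lambda,\alpha_0$, but never on $r_0$ or $a$.

We choose $r_0$ last, sufficiently large, and then $a$ satisfying (\ref{a}) and
\begin{equation}\label{slow}
\varepsilon(M'a(r),r)\le\varepsilon_0\qquad(r\ge r_0).
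\end{equation}
Such an $a$ exists for every large $r_0$. Indeed, choose $r_{k+1}\ge e^2r_k$ such that $\varepsilon((k+2)M',r)\le\varepsilon_0$ for $r\ge r_k$, $k\ge0$. Then interpolate the values $a(r_k)=k+1$ smoothly, with slope in $[0,1]$ as a function of $\log r$. Put $R(b)=\min\{r\ge r_0:a(r)\ge b\}$.

\medskip\noindent\textbf{First step: the controller state.}
If $|z|\ge2a(r)$, then $\dot r\ge\Lambda-1\ge1$ and
\[
r\tfrac d{dt}|z|\le(C_m-\Lambda+1)|z|\le0
\]
for $\Lambda$ large. Hence the set $\{|z|\le2a(r)\}$ is forward invariant and is reached by time $R(|z(0)|)$. At all times $|z|\le\max\{|z(0)|,2a(r)\}$. Since $|\dot r|\le\Lambda$,
\begin{equation}\label{vdot}
|\dot v|\le\frac Cr\big(|z|+\min\{2a(r),|y|/r^m\}\big).
\end{equation}
Thus $|\dot v|\le C(1+|z(0)|)/r_0$ always, and $|\dot v|\le C/r_0$ in the invariant set.

\medskip\noindent\textbf{Second step: the gain catches up with the state.}
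In this step and the next, let $b\ge1$ be such that
\begin{equation}\label{b}
h\le b,\qquad|z|\le\max\{b,2a(r)\}\qquad(t\ge0).
\end{equation}
Define the scale of the true state by
\[
\rho=\min\{\sigma\ge r_0:\ |\Delta_\sigma x|_Q\le Ma(\sigma)\}.
\]
For $x\ne0$, the ratio $|\Delta_\sigma x|_Q/a(\sigma)$ has a negative $\sigma$-derivative by Lemma \ref{mat}, and it tends to zero. So $\rho$ is a continuous function of $x$, smooth where $\rho>r_0$. A bound on either of $\rho$ and $|x|$ gives a bound on the other.

Suppose $\rho>\max\{r,R(b)\}$ and put $\bar\xi=\Delta_\rho x$. Then $|\bar\xi|_Q=Ma(\rho)$, $h\le a(\rho)$ and $|v|\le2|K|a(\rho)$. If $M'\ge C_mM$, we may use (H1) with $s=M'a(\rho)$. With (\ref{slow}) this gives $|\rho\Delta_\rho g|\le2a(\rho)$. Differentiating $\log|\bar\xi|_Q=\log(Ma(\rho))$ yields
\begin{equation}\label{rho}
\Big(\frac{\bar\xi^TQ\Omega\bar\xi}{|\bar\xi|_Q^2}+\frac{\rho a'(\rho)}{a(\rho)}\Big)\dot\rho
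=\frac{\bar\xi^TQ(A\bar\xi+Bv+\rho\Delta_\rho g)}{|\bar\xi|_Q^2}.
\end{equation}
The bracket on the left lies in $[c_0,2/c_0]$, and the right side is at most $C_m$. There are two cases.

If $|y|>2a(r)r^m$, then $\dot r\ge\Lambda-1$. So $\dot\rho-\dot r\le C_m/c_0-\Lambda+1\le-\kappa$ for $\Lambda$ large.

If $|y|\le2a(r)r^m$, then $|\bar\xi_1|\le(|y|+h)/\rho^m\le3a(\rho)$. Write $A\bar\xi=(A+Le_1^T)\bar\xi-L\bar\xi_1$. The right side of (\ref{rho}) is then at most $-c_0+C_m/M$, and we fix $M$ so that this is at most $-c_0/2$. Thus $\dot\rho\le-c_0^2/4=-2\kappa$, while $\dot r\ge-\kappa$.

In both cases $\dot\rho-\dot r\le-\kappa$. Since $\rho-r>R(b)-r_0$ implies $\rho>\max\{r,R(b)\}$, we obtain
\begin{equation}\label{catch}
\rho(t)-r(t)\le\max\{\rho(0)-r(0)-\kappa t,\ R(b)-r_0\}.
\end{equation}

\medskip\noindent\textbf{Third step: a Lyapunov function.}
Put $\xi=\Delta_rx$, $\zeta=(z,\xi-z)$ and $W=|\zeta|_P$. With $\sigma=\sat_{2a(r)}(y/r^m)-\xi_1$,
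\[
r\dot\zeta=(\mathcal A-\dot r\,\bar\Omega)\zeta+(-L\sigma,\ L\sigma+r\Delta_rg).
\]
Assume that
\begin{equation}\label{range}
|\xi|+|v|+h\le M'a(r).
\end{equation}
Then (H1) and (\ref{slow}) give $|r\Delta_rg|\le\varepsilon_0(|\xi|+|v|+h)+h$. Where $W>0$,
\[
r\dot W\le-c_0W-\dot r\,\frac{\zeta^TP\bar\Omega\zeta}W+C_m(\varepsilon_0W+h+|\sigma|).
\]
If the saturation is inactive, then $|\sigma|\le h$, and the term containing $\dot r$ is at most $\kappa W/c_0=c_0W/8$. If it is active, then $|\sigma|\le2|\xi|+h$, and that term is at most $-(\Lambda-1)c_0W$. For $\varepsilon_0$ small and $\Lambda$ large, (\ref{range}) therefore implies
\begin{equation}\label{W}
r\dot W\le-\tfrac12c_0W+C_mh .
\end{equation}
This also holds a.e.\ on $\{W=0\}$, where $\dot W=0$ a.e.

Call a time \emph{matched} if $\rho\le2r$ and $r\ge R(b)$. At such a time $|\Delta_{2r}x|_Q\le Ma(2r)\le2Ma(r)$. Hence $|\xi|\le C_mMa(r)$, $|z|\le2a(r)$ and $h\le a(r)$. We fix $M'\ge C_mM$ large enough for the second step and for (\ref{range}) to hold at matched times. At these times $Z=W/a(r)$ is bounded by a constant $\bar Z$ depending only on $m$. By (\ref{W}), (\ref{a}), $\dot r\ge-\kappa$ and $\chi(s)\le s$,
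\[
r\dot Z\le-\tfrac14c_0Z+C\frac h{a(r)},\qquad
\dot r\le-\kappa\min\{1,r-r_0\}+CZ+C\frac h{a(r)} .
\]
For a large constant $\mu$ depending only on $m$, the function $V=re^{\mu Z}$ thus satisfies, at matched times,
\begin{equation}\label{V}
\dot V=e^{\mu Z}(\dot r+\mu r\dot Z)\le e^{\mu Z}\Big(-\kappa\min\{1,r-r_0\}-Z+C_1\frac h{a(r)}\Big).
\end{equation}

Suppose $\rho\le r+R_1$ for $t\ge0$, where $R_1\ge R(b)$. Put $R_2=\max\{R_1,r_0+1,R(2C_1b/\kappa)\}$. Whenever $r\ge R_2$, the time is matched, $\dot V\le-\kappa/2$, and $r\le V\le e^{\mu\bar Z}r$. Applying this on each interval where $r>R_2$ gives
\begin{equation}\label{rb}
r(t)\le e^{\mu\bar Z}\max\{r(0),R_2\}\ \ (t\ge0),\qquad
r(t)\le e^{\mu\bar Z}R_2\ \ \big(t\ge2e^{\mu\bar Z}r(0)/\kappa\big).
\end{equation}

\medskip\noindent\textbf{Fourth step: global bounds.}
Let $\mathcal N(0)\le S$ and $d\le\bar d$. The first step bounds $\dot v$, and then (H3) and (H2) bound $\eta$ and $h$. So (\ref{b}) holds with some $b=b(S,\bar d)$. By (\ref{catch}) we may take $R_1=\max\{\rho(0),R(b)\}$ in (\ref{rb}). This bounds $r$, and hence $\rho$, $x$ and $z$:
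\begin{equation}\label{G1}
\mathcal N(t)\le\Gamma_1(S,\bar d)\qquad(t\ge0).
\end{equation}

We now restart these estimates several times. By (\ref{G1}), each waiting time is bounded by a nondecreasing function of $(S,\bar d)$. After the first, $|z|\le2a(r)$ and $|\dot v|\le C/r_0$. After the second, (H3) and (H2) give
\[
\eta\le\bar\eta:=1/r_0+\alpha_0(C/r_0+\bar d),\qquad h\le\bar h:=\alpha_0(\bar\eta+C/r_0+\bar d).
\]
From then on (\ref{b}) holds with $b=\max\{1,\bar h\}$, which does not depend on $S$. After the third, (\ref{catch}) gives $\rho\le r+R(b)-r_0$. After the fourth, the second bound of (\ref{rb}) holds with $R_1=R(b)$. Therefore
\begin{equation}\label{G2}
\mathcal N(t)\le\Gamma_2(\bar d)\qquad(t\ge T(S,\bar d)).
\end{equation}
The functions $\Gamma_1,\Gamma_2,T$ are finite and can be taken nondecreasing.

Consider the case $\bar d=1/r_0$. For $r_0$ large, $\bar\eta,\bar h\le C/r_0\le1$. Then $b=1$ and $R(b)=r_0$, so all times $t\ge T$ are matched. By (\ref{V}), $\dot V\le-1/r_0$ as long as
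$\kappa\min\{1,r-r_0\}+Z\ge C_1\bar h+1/r_0$.
Since $V$ is positive and bounded, the latter inequality fails at some time $t_1\in[T,T_1(S)]$, with $T_1$ nondecreasing. For $r_0$ large this forces $r(t_1)\le r_0+1$, hence $a(r(t_1))\le2$, and
\begin{equation}\label{entry}
W(t_1)+(r(t_1)-r_0)+\eta(t_1)\le C_2/r_0 .
\end{equation}

\medskip\noindent\textbf{Fifth step: exponential decay near the origin.}
Let $d\le\bar d\le1/r_0$, and let (\ref{entry}) hold at some time $t_1$. For $r_0$ large, $|z(t_1)|\le2$. The first step, (H3) and (H2) then give $|\dot v|,\eta,h\le C/r_0\le1/2$ for all $t\ge t_1$.

Choose $\delta>0$, depending only on $m$, such that $W\le\delta$ implies $|\xi|+|z|+|v|\le1/2$. While $W\le\delta$, the term containing $\chi$ in (\ref{r}) vanishes and (\ref{range}) holds, so (\ref{W}) gives $W\le C/r_0$. For $r_0$ large, continuity shows that $W$ never reaches $\delta$. Hence $r-r_0$ decays like $e^{-\kappa(t-t_1)}$ and $r\le2r_0$. For $t_1\le s\le t$, (\ref{W}), (\ref{vdot}), (H2) and (H3) give
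\begin{align*}
W(t)&\le e^{-c_0(t-s)/(4r_0)}W(s)+C\sup_{[s,t]}h,&|\dot v|&\le C(W+h)/r_0,\\
\eta(t)&\le Ce^{-\omega_0(t-s)}\eta(s)+C\sup_{[s,t]}|\dot v|+C\bar d,&h&\le C(\eta+|\dot v|+\bar d).
\end{align*}
Take suprema over $[s,t]$ and absorb the term $(C/r_0)\sup|\dot v|$. We get $\sup_{[s,t]}|\dot v|\le C(W(s)+\eta(s)+\bar d)/r_0$, and therefore
\begin{align*}
W(t)&\le\big(e^{-c_0(t-s)/(4r_0)}+C_3/r_0\big)W(s)+C_3\eta(s)+C_3\bar d,\\
\eta(t)&\le C_3\big(e^{-\omega_0(t-s)}+1/r_0\big)\eta(s)+C_3W(s)/r_0+C_3\bar d .
\end{align*}
Put $H=W+4C_3\eta$. Fix $r_0$ large, and then $\tau$ large. We obtain $H(s+\tau)\le H(s)/2+C\bar d$, and $H(t)\le C(H(s)+\bar d)$ for $t\ge s$. Since $r\in[r_0,2r_0]$, $W$ is equivalent to $|x|+|z|$. Iteration gives $C_*\ge1$ and $\omega>0$, depending on $r_0$, such that
\begin{equation}\label{loc}
\mathcal N(t)\le C_*e^{-\omega(t-t_1)}\mathcal N(t_1)+C_*\bar d\qquad(t\ge t_1).
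\end{equation}

\medskip\noindent\textbf{Sixth step: the global estimate.}
Choose $\delta_*\in(0,1/r_0]$ such that $\mathcal N(0)\le\delta_*$ implies (\ref{entry}) at $t_1=0$. Fix $t$, restrict the trajectory to $[0,t]$, and put $S=\mathcal N(0)$, $\bar d=\sup_{[0,t]}d$. From (\ref{G1})--(\ref{loc}),
\[
\mathcal N(t)\le\begin{cases}
C_*Se^{-\omega t}+C_*\bar d,&S,\bar d\le\delta_*,\\
C_*\Gamma_1(S,S)e^{\omega T_1(S)}e^{-\omega t}+C_*\bar d,&\bar d\le\delta_*<S,\\
\Gamma_1(S,S)e^{\omega T(S,S)}e^{-\omega t}+\Gamma_2(\bar d),&\delta_*<\bar d<S,\\
\Gamma_1(\bar d,\bar d),&\bar d>\delta_*,\ S\le\bar d .
\end{cases}
\]
The nonlinear functions of $S$ or $\bar d$ above are nondecreasing, and they are used only at arguments larger than $\delta_*$. A single $\alpha\in\Kl$ majorizes them there and majorizes $C_*s$ everywhere. This proves (\ref{N}). \qed
\end{pf}

\noindent\textbf{Proof of Theorem \ref{main}.}
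By Section \ref{target}, Proposition \ref{core} applies on $[0,T_{\max})$, with data independent of $f\in\mathcal F_\varphi$. The map $(X,u,z)\mapsto(x,w,z)$ is linear and bounded, with a bounded inverse. So (\ref{N}) gives (\ref{diss}) on $[0,T_{\max})$, and Theorem \ref{wp} gives $T_{\max}=\infty$. \qed

\section{Additional sensors and sharpness}\label{s5}

\subsection{General sensor sets}

Now let $\mathcal I\ni1$ be arbitrary. Denote by $k(i)$ the smallest element of $\mathcal I\cup\{n+1\}$ larger than $i$. Call $\varphi$ a \emph{feedforward bound} if each $\varphi_i$ depends only on $s_{i+2},\dots,s_{n+1}$ and $\varphi_i(s,\dots,s)=O(s)$ as $s\to0$. In particular $\varphi_n=0$.

\begin{thm}\label{sensors}
Let $\varphi$ be a feedforward bound. Assume that, for every $i$ with $k(i)\ge i+3$ and every $S>0$,
\begin{equation}\label{gap}
\sup_{0<s\le S}\frac{\varphi_i\big((s\,r^{(k(i)-j)_+})_{j=1}^{n+1}\big)}{s\,r^{k(i)-1-i}}\longrightarrow0\quad\text{as }r\to\infty .
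\end{equation}
Then $\mathcal F_\varphi$ is exponentially DISS, with a controller of dimension $n+N+1+|\mathcal I|$.
\end{thm}

\begin{pf}
Condition (\ref{gap}) also holds when $k(i)=i+2$, because the ratio is then $\varphi_i(s,\dots,s)/(sr)$.

Write $\mathcal I=\{k_1<\dots<k_J\}$ and $k_{J+1}=n+1$. Block $j$ consists of $X_{k_j},\dots,X_{k_{j+1}-1}$. Give it a controller (\ref{r})--(\ref{z}) with $m=k_{j+1}-k_j$, state $(z^j,r^j)$, output $v_j$, and input $y_{k_j}-v_{j-1}$, where $v_0=0$. Use $v=v_J$ in (\ref{obs})--(\ref{U}). Put
\[
x^j=(X_{k_j}-v_{j-1},X_{k_j+1},\dots,X_{k_{j+1}-1})^T,
\]
adding $B\ell(w)$ when $j=J$. Define
\[
\eta_J=\|w\|+|\hat w|,\qquad\eta_{j-1}=|x^j|+|z^j|+(r^j-r_0^j)+\eta_j .
\]
We choose the controllers in the order $J,\dots,1$. The induction hypothesis is that $\eta_j$ satisfies (H3) with input $|\dot v_j|+D$, for every locally Lipschitz $v_j$, with data depending only on the controllers already chosen, on $c$ and on $\varphi$. For $j=J$ this is Lemma \ref{act}.

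Assume it for $j$ and put $d=D+|\dot v_{j-1}|$. If $j<J$, the definitions give
\[
|X_{k_{j+1}}-v_j|+\sum_{k>k_{j+1}}|X_k|+\|u\|\le C\eta_j .
\]
The component of $f$ in the last equation of the block is thus at most $\varphi_{k_{j+1}-1}(C\eta_j,\dots,C\eta_j)$, which is bounded by a $\Kl$ function of $\eta_j$. If $j=J$, that component is zero and we use (\ref{ell}) as in Section \ref{target}.

In either case $x^j$ satisfies (\ref{x}) with $v=v_j$ and $h=\alpha_0(\eta_j+|\dot v_j|+d)$, for a suitable $\alpha_0\in\Kl$. Moreover, $g$ differs by a vector of norm at most $h$ from $(f_{k_j},\dots,f_{k_{j+1}-2},0)^T$. The bounds on these components do not involve $X_1,\dots,X_{k_j}$. Enlarging $\alpha_0$, we may assume that $s\ge|\Delta_\rho x^j|+|v_j|+h$ implies
\[
|X_k|\le s\rho^{(k_{j+1}-k)_+}\quad(k>k_j),\qquad\|u\|\le c_*s .
\]
So (\ref{gap}) gives (H1). Proposition \ref{core} now provides controller $j$ and the induction hypothesis for $\eta_{j-1}$.

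Since $v_0=0$, the function $\eta_0$ satisfies (\ref{N}) with $d=D$. It is equivalent to $|X|+\|u\|+|q|$, and Theorem \ref{wp} completes the proof. \qed
\end{pf}

\subsection{Necessary and sufficient conditions}

By a \emph{causal output feedback} we mean any deterministic rule that determines $U$ on $[0,t]$ from the outputs on $[0,t]$. It may be infinite-dimensional, time-varying or discontinuous. A dynamic controller started at zero is an example. Call $f$ \emph{obstructed} if there is no causal output feedback for which closed-loop solutions exist globally and all satisfy (\ref{iss}) for the state $(X,u)$. A class that contains an obstructed map is not exponentially DISS.

\begin{thm}\label{sharp}
\begin{enumerate}
\item[(i)] Let $1\in\mathcal I$. Let each $\varphi_i$ be a finite, possibly empty, sum of monomials $\theta\prod_{j=i+2}^{n+1}s_j^{p_j}$ with $\theta>0$, real $p_j\ge0$ and $\sum_jp_j\ge1$. Then $\mathcal F_\varphi$ is exponentially DISS if and only if, whenever $k(i)\ge i+3$, every monomial of $\varphi_i$ satisfies
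\begin{equation}\label{deg}
\sum_j(k(i)-j)_+\,p_j<k(i)-1-i .
\end{equation}
\item[(ii)] Let $\mathcal I=\{1\}$ and $n\ge2$. Let $\Theta:[0,\infty)^2\to[0,\infty)$ be locally Lipschitz and nondecreasing in each argument, and let
\[
\varphi_i=\sum_{j=i+2}^{n+1}\Theta\Big(\max_{k\le n}s_k^{1/(n+1-k)},\,s_{n+1}\Big)^{j-i-1}s_j .
\]
Then $\mathcal F_\varphi$ is exponentially DISS if and only if $\Theta(\rho,b)/\rho\to0$ as $\rho\to\infty$ for every $b>0$.
\end{enumerate}
In both cases, if the condition fails, $\mathcal F_\varphi$ contains a time-invariant obstructed map.
\end{thm}

\begin{pf}
\textbf{First step: sufficiency.}
In (i), write $|p|=\sum_jp_j$. By (\ref{deg}), a monomial contributes to (\ref{gap}) at most $\theta S^{|p|-1}$ times a negative power of $r$. So Theorem \ref{sensors} applies. In (ii), for $S\ge1$,
\[
\varepsilon_\varphi(S,r)\le\sum_{k=1}^{n-1}\big(\Theta(Sr,S)/r\big)^k\to0,
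\]
and Theorem \ref{main} applies.

\medskip\noindent\textbf{Second step: hidden solutions.}
Call a solution of (\ref{ode})--(\ref{out}) \emph{hidden} if $U$ and all outputs vanish identically. Suppose a causal output feedback enforces (\ref{iss}). With zero initial state and zero disturbances, the state remains zero. The outputs then vanish, and so does $U$, by (\ref{modes}). Thus the feedback maps zero outputs to the zero control, and every hidden solution is a closed-loop solution. Each hidden solution with bounded $D$ must therefore satisfy
\begin{equation}\label{hid}
\limsup_{t\to\infty}|X(t)|\le\gamma\Big(\sup_{t\ge0}D\Big).
\end{equation}

\medskip\noindent\textbf{Third step: necessity in (i).}
Let a monomial of $\varphi_i$ violate (\ref{deg}), with $k=k(i)\ge i+3$. Every weight $(k-j)_+$ with $j\ge i+2$ is at most $k-2-i$. Hence $|p|>1$. With $s_j=|X_j|$ and $s_{n+1}=\|u\|$, define
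\[
\Phi=\theta\prod_{p_j>0}\min\{s_j^{p_j},s_j^{p_j+1}\},\qquad f_i=-\sat_\Phi(X_{i+1}),
\]
and let the other components of $f$ vanish. This $f$ is Lipschitz on bounded sets and belongs to $\mathcal F_\varphi$. For $b>0$ consider
\begin{equation}\label{traj}
u=b(1-x)^2,\qquad X_j=\begin{cases}0,&j\le i,\\ b(1+t)^{k-j}/(k-j)!,&i<j<k,\\ b,&k\le j\le n.\end{cases}
\end{equation}
For large $b$, all $s_j$ with $j>i$ are at least $1$. Then $\Phi\ge\theta'b^{|p|}(1+t)^{k-1-i}$, where $\theta'>0$ is independent of $b$ and $t$. Since $|p|>1$, we may fix $b$ so that $\Phi\ge X_{i+1}$ for all $t\ge0$. Thus $X_{i+1}+f_i=0$.

It follows that (\ref{traj}) solves (\ref{ode})--(\ref{bc}) with $U=0$ and the constant disturbances
\[
d_2=-2b-cb(1-x)^2,\quad d_3=-2b,\quad d_4=0,\quad(d_1)_j=\begin{cases}0,&j<k,\\-b,&j\ge k.\end{cases}
\]
Take $\nu_j=-b$ for sensors $j\ge k$, and no other noise. Since $u(1,t)=0$ and no sensor lies strictly between $i$ and $k$, this solution is hidden. But $|X(t)|\to\infty$, which contradicts (\ref{hid}).

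\medskip\noindent\textbf{Fourth step: necessity in (ii).}
Suppose $\Theta(\rho_l,b_0)\ge\delta\rho_l$ for some $b_0,\delta>0$ and $\rho_l\to\infty$. Let $\bar u$ be a multiple of $x^2(1-x)^2$ with $\|\bar u\|\ge\max\{b_0,1/\delta\}$. Take $d_2=-\bar u''-c\bar u$, no other disturbance, and
\[
f_{n-1}=-\sat_{\Theta(|X_n|,\|u\|)\|u\|}(X_n),\qquad f_i=0\quad(i\ne n-1).
\]
Then $f\in\mathcal F_\varphi$, and each $(X,u)=(\rho_lB,\bar u)$ is a hidden equilibrium for the same disturbance. This contradicts (\ref{hid}) for large $l$. \qed
\end{pf}

\begin{rem}
For $\mathcal I=\{1\}$ and a single power $\theta|X_j|^p$, condition (\ref{deg}) reads $p<p_{ij}$. So the symbol $o$ in Remark \ref{examples} cannot be replaced by $O$, whatever the constant. In this case (\ref{traj}) uses only $d_2$ and $d_3$, so the obstruction is already present in the noise-free model of \cite{BD}. At the critical power one may simply take $f_i=-\theta|X_j|^{p_{ij}}$ and choose $b$ with $\theta\,(b/(n+1-j)!)^{p_{ij}}=b/(n-i)!$.
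\end{rem}

\begin{cor}
Let $1\in\mathcal I$. The class $\mathcal F_\varphi$ is exponentially DISS for every feedforward bound $\varphi$ if and only if no two consecutive components of $X$ are unmeasured.
\end{cor}

\begin{pf}
The condition on $\mathcal I$ says that $k(i)\le i+2$ for all $i$. Theorem \ref{sensors} then imposes no growth restriction. If instead $k(i)\ge i+3$ for some $i$, the bound $\varphi_i=s_{i+2}^2$, with the other components zero, violates (\ref{deg}). \qed
\end{pf}

\section{Conclusion}\label{s6}

The linear growth hypothesis of \cite{BD} can be replaced by subcritical growth, with a finite-dimensional controller that tolerates measurement noise. For sums of feedforward monomials, and for the growth rates of Theorem \ref{sharp}(ii), the resulting conditions are necessary and sufficient. The threshold depends only on the position of the ODE sensors, and not on the reaction coefficient.

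The design requires $c$ and $\varphi$ to be known, and the gain $\alpha$ has not been optimized. We do not claim that Assumption \ref{a3} is necessary for every monotone bound $\varphi$. The obstructions use persistent disturbances, so the threshold for stabilization without disturbances is a separate question.

\appendix

\section{Proof of Theorem \ref{wp}}\label{appA}

For bounded $U$ on $[0,\tau]$, solving (\ref{modes}) gives $u=u^0+u^1$, the sum of a free and a forced part. The Neumann heat semigroup is strongly continuous on both choices of $E$, so $u^0\in C([0,\tau];E)$. By the Cauchy--Schwarz inequality,
\[
\sum_k|u^0_k(t)|\le\|u(\cdot,0)\|\Big(\sum_ke^{2\lambda_kt}\Big)^{1/2}=O(t^{-1/4})\quad(t\to0).
\]
Hence the boundary values of $u^0$ are integrable in time. The forced part is linear in the inputs, and
\[
\sum_k\sup_{[0,\tau]}|u_k^1|\le C\iota(\tau)\sup_{[0,\tau]}(|U|+D),\qquad\iota(\tau)=\sum_k\int_0^\tau e^{\lambda_ks}ds .
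\]
Here $\iota(\tau)$ is finite and tends to $0$ with $\tau$. In particular $u^1\in C([0,\tau];C[0,1])$.

Substitute this $u$, with $U=H_cq$, in the integral equations for $(X,q)$. The boundary values of $u$ enter linearly with constant coefficients. All other terms are bounded and Lipschitz on bounded sets. For small $\tau$, the resulting map is thus a contraction of the closed unit ball of continuous functions centered at the constant $(X(0),q(0))$. This gives local existence and uniqueness.

If $T_{\max}<\infty$ and $(X,q)$ is bounded, then $U$ is bounded, so $u$ extends continuously to $T_{\max}$. The derivative of $(X,q)$ is then integrable, so $(X,q)$ also has a limit. The solution can be continued, a contradiction. \qed

\section{Proof of Lemma \ref{act}}\label{appB}

Integration by parts gives $\lambda_k\langle u_*,\psi_k\rangle=-\psi_k(1)u_*'(1)$. So (\ref{modes}) and (\ref{U}) yield
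\begin{equation}\label{wk}
\dot w_k=\lambda_kw_k+\psi_k(1)U_0+\delta_k,\qquad
\delta_k=\psi_k(1)d_4-\psi_k(0)d_3+\langle d_2-u_*\dot v,\psi_k\rangle .
\end{equation}
We have $|\delta_k|\le C(|\dot v|+D)$ uniformly in $k$.

Choose $N_0\ge0$ with $\lambda_k\le-2$ for $k>N_0$. Put $A_0=\diag(\lambda_k)_{k\le N_0}$ and $B_0=(\psi_k(1))_{k\le N_0}$. The $\lambda_k$ are distinct and $\psi_k(1)\ne0$. So there are $K_0=(\mathsf k_k)_{k\le N_0}$ and $L_0=(\mathsf l_k)_{k\le N_0}$ such that $A_0+B_0K_0$ and $A_0-L_0B_0^T$ have spectrum in $\{\operatorname{Re}<-2\}$. Set $\mathsf k_k=\mathsf l_k=0$ for $N_0<k\le N$.

Let $\tilde w_k=w_k-\hat w_k$ and $Y=((\hat w_k)_{k\le N_0},(\tilde w_k)_{k\le N_0})$. Then
\[
\dot Y=F_0Y+\begin{pmatrix}L_0\\-L_0\end{pmatrix}\Xi+\begin{pmatrix}0\\(\delta_k)_{k\le N_0}\end{pmatrix},\qquad
F_0=\begin{pmatrix}A_0+B_0K_0&L_0B_0^T\\0&A_0-L_0B_0^T\end{pmatrix},
\]
where $|e^{F_0t}|\le Ce^{-2t}$ and
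\[
\Xi=\nu_0+\sum_{N_0<k\le N}\psi_k(1)\tilde w_k+\sum_{k>N}\psi_k(1)w_k .
\]
For $N_0<k\le N$ we have $\dot{\tilde w}_k=\lambda_k\tilde w_k+\delta_k$.

Take $t_0=0$ and work on a compact interval $[0,T]$. Let $\bar D>0$ bound $|\dot v|+D$ there. Put $\vartheta(t)=e^{-t}\eta(0)+\bar D$ and $m_Y=\sup_{[0,T]}|Y|/\vartheta$. Since $\vartheta(s)\le e^{t-s}\vartheta(t)$ for $s\le t$,
\begin{equation}\label{conv}
\int_0^te^{\lambda(t-s)}\vartheta(s)ds\le\frac{\vartheta(t)}{|\lambda|-1}\qquad(\lambda\le-2).
\end{equation}
With $\tau_N=\sum_{k>N}(|\lambda_k|-1)^{-1}$ and constants independent of $N$, it follows that
\[
|\Xi(t)|\le C\eta(0)\sum_{k>N_0}e^{\lambda_kt}+C\bar D+C\tau_Nm_Y\vartheta(t).
\]
The convolution of $\sum_{k>N_0}e^{\lambda_kt}$ with $e^{-2t}$ is at most $\tau_{N_0}e^{-t}$. Variation of constants gives $m_Y\le C+C\tau_Nm_Y$. Fix $N$ with $C\tau_N\le1/2$. Then $|Y|+|U_0|\le C\vartheta$, and (\ref{obs}) gives $|\hat w|\le C\vartheta$.

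By (\ref{conv}), the forced parts of the $w_k$, $k>N_0$, have absolute sum at most $C\tau_{N_0}\vartheta$. The free part $\sum_{k>N_0}e^{\lambda_kt}w_k(0)\psi_k$ has norm at most $Ce^{-t}\|w(\cdot,0)\|$. For $t\le1$ this follows from boundedness of the semigroup and of the finite-rank projection, and for $t\ge1$ from the series. Hence $\eta\le C\vartheta$, which is the first claim.

For the second, put $\varpi=(1-x)^2/2$. Its coefficients satisfy $\varpi_k=O(k^{-2})$ and $\lambda_k\varpi_k=\langle1+c\varpi,\psi_k\rangle-\psi_k(0)$. Multiply the integrated form of (\ref{wk}) by $\varpi_k$ and sum over $k$. This is legitimate because $\sum_k|w_k|$ is locally integrable, as in Appendix \ref{appA}. Since $\varpi(1)=0$ and $\varpi(0)=1/2$,
\[
\frac d{dt}\ell(w)=-w(0,t)-\tfrac12d_3+\langle1+c\varpi,w\rangle+\langle\varpi,d_2-u_*\dot v\rangle .
\]
This proves (\ref{ell}). \qed

\section{Proof of Lemma \ref{mat}}\label{appC}

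For $\beta>1$ let $\Sigma$ be the symmetric tridiagonal $m\times m$ matrix with
\[
\Sigma_{ii}=\beta^{(2i)^2},\qquad\Sigma_{i,i+1}=-\beta^{(2i+1)^2}.
\]
Let $\Pi$ reverse the order of the coordinates, and put $\Omega'=\Pi\Omega\Pi$. Let $G$ be the leading $(m-1)\times(m-1)$ block of $-(A\Sigma+\Sigma A^T)$. Then $G_{ii}=2\beta^{(2i+1)^2}$ and $|G_{ij}|\le2\beta^{(i+j+1)^2}$, so
\[
\frac{|\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\le\beta^{-(i-j)^2},\qquad
\frac{|G_{ij}|}{\sqrt{G_{ii}G_{jj}}}\le\beta^{-(i-j)^2}.
\]
After normalization by its diagonal, each of $\Sigma$, $G$, $\Omega\Sigma+\Sigma\Omega$ and $\Omega'\Sigma+\Sigma\Omega'$ therefore tends to the identity as $\beta\to\infty$. Fix $\beta$ so that all four are positive definite. By a Schur complement, $A\Sigma+\Sigma A^T-2\mu BB^T<0$ for large $\mu$. Set
\[
P_1=\Sigma^{-1},\quad K=-\mu B^TP_1,\quad Q=\Pi\Sigma\Pi,\quad L=-\mu Q^{-1}e_1 .
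\]
We have $\Pi A\Pi=A^T$ and $\Pi B=e_1$. Congruence by $P_1$ and by $\Pi$ shows that $P_1(A+BK)$ and $Q(A+Le_1^T)$ have negative definite symmetric parts, while $P_1\Omega$ and $Q\Omega$ have positive definite symmetric parts. With $P=\diag(P_1,\mu'Q)$ and $\mu'$ large, another Schur complement shows that $P\mathcal A$ has a negative definite symmetric part. Any sufficiently small $c_0$ completes the proof. \qed

\end{document}
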